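# Optimal array geometry for information transfer by diffuse waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the average information capacity $\langle C\rangle$ of a channel between two arrays of $n$ elements in a disordered medium over the design of the arrays. The channel is Gaussian with factorized correlations, and the transmitter knows only its statistics. Aperture limits and mutual coupling are not included. For identical arrays with an arbitrary correlation matrix, we find the maximum of $\langle C\rangle/n$ as $n\to\infty$ at every signal to noise ratio $\rho$. Uncorrelated elements are optimal if and only if $\rho\ge\rho_{\rm id}\simeq3.595$. Below this value the optimal spectrum consists of two nonzero levels. Among identical arrays of point elements at arbitrary positions, and for infinite mean free path, equally spaced lines are optimal in the same limit if and only if $\rho\ge\rho_{\rm id}$, although they never lose more than 0.9%. For any mean free path, the optimum for such arrays behaves as $0.6423\sqrt\rho$ nats per element when $\rho\to0$. We also solve the limiting problem for two independently chosen arrays, where the threshold is $19.30$ and the weak-signal law is $0.8047\sqrt\rho$. Strictly above the respective thresholds, half-wavelength lines are exactly optimal for all sufficiently large finite $n$.

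## I. Introduction

A wave scattered many times in a disordered medium forms a speckle pattern, and different speckles can carry different messages. The information capacity of a channel between $n$ transmitters and $n$ receivers therefore grows linearly with $n$ [1,2]. The coefficient depends on the correlations of the field across each array, and hence on where the elements are placed.

Skipetrov [3] studied this dependence for two identical, equally spaced lines. He maximized the capacity over the spacing $a$ in the limit $n\to\infty$, $k\ell\to\infty$, where $k$ is the wave number and $\ell$ the mean free path. He found a critical signal to noise ratio $\rho_{\rm c}\simeq3.35$. Above it, the spacing $ka=\pi$ removes all correlations and is optimal. Below it, a denser line does better and gives $0.637\sqrt\rho$ nats ($0.92\sqrt\rho$ bits) per element.

The capacity for *given* correlations is now well understood. The replica formula [2,4] was proved with an $O(1/n)$ error for correlation matrices of bounded norm [5], and the optimization of the emitted signal was justified in Ref. [6]. Receiver correlations are known to be harmful, while transmitter correlations help at weak signal and hurt at strong signal [7,8]. Less is known about the best array. Sayeed and Raghavan [9] adapted the spacings of uniform arrays to the signal strength in sparse multipath. Do, Lee and Lozano [10] bounded the capacity over all placements for deterministic line-of-sight channels. For rich scattering and equal power allocation, Wu *et al.* [11] treated free positions by strong- and weak-signal approximations and by numerical search. To our knowledge, the global optimum for diffuse waves has not been determined.

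Here we replace the maximization over one spacing by a maximization over all arrays. We show that $\rho_{\rm c}$ is a property of equally spaced lines: correlations remain useful up to a larger threshold, and below it no such line is optimal.

Section II expresses the capacity as a minimum over one variable and shows that this expression is an upper bound uniformly over all arrays. Section III solves the maximization for identical arrays of arbitrary elements and for independently chosen arrays. For identical arrays of point elements it gives the exact threshold and weak-signal law. It ends with the exact optimum at large finite $n$. Section IV summarizes the results, and the longer proofs are in Appendices A–C.

## II. Information capacity of a channel between arbitrary arrays

### A. General definitions

We use the Gaussian model of Ref. [3] and measure information in nats. The normalized Green matrix is $\mathcal G=n^{-1/2}K_r^{1/2}WK_t^{1/2}$, where $W$ is an $n\times n$ matrix of independent standard complex Gaussian variables. The correlation matrices $K_r$ and $K_t$ of the receivers and transmitters are positive semidefinite with unit diagonal. With $\rho=S/N$,

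$$
\langle C\rangle=\max_{Q\ge0,\ {\rm Tr}\,Q=n}\langle\ln D\rangle,\qquad D=\det(I+\rho\,\mathcal GQ\mathcal G^+).\tag{1}
$$

For point elements in three dimensions at mutual distances $r_{ij}$, the correlations are [3,12]

$$
K_{ij}=\frac{\sin kr_{ij}}{kr_{ij}}\,e^{-r_{ij}/2\ell}.\tag{2}
$$

In particular, a line with $ka=\pi$ has $K=I$ for every $\ell$. If the elements may have arbitrary radiation patterns, $K$ is the Gram matrix of the normalized patterns and can be any correlation matrix.

We consider three suprema of $\langle C\rangle$:

- $C_n^{\rm pt}$, over $K_r=K_t$ of the form (2);
- $C_n^{\rm id}$, over all $K_r=K_t$;
- $C_n^{\rm free}$, over all pairs $K_r,K_t$.

After division by $n$, their limits as $n\to\infty$ are denoted by $c_{\rm pt}\le c_{\rm id}\le c_{\rm free}$. Their existence is shown next.

### B. Average capacity at $n\gg1$

By a *law* we mean a probability distribution on $[0,\infty)$ with mean 1 and bounded support. Put

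$$
w(s)=\max_{y\ge0}\,[\ln(1+sy)-y]=\begin{cases}0,&s\le1,\\ \ln s-1+1/s,&s\ge1.\end{cases}\tag{3}
$$

For two laws define

$$
c(\mu_r,\mu_t)=\min_{v>0}\Xi(v),\qquad
\Xi(v)=\int\ln(1+v\kappa)\,d\mu_r+\int w(\rho\kappa/v)\,d\mu_t.\tag{4}
$$

When $\mu_r=\mu_t=\mu$ we write $c(\mu)$ and $\Xi_\mu$. The function $\Xi$ is strictly convex in $\ln v$ and diverges at both ends. Its minimizer is thus the unique solution of

$$
\int\frac{v\kappa}{1+v\kappa}\,d\mu_r=\int\Big(1-\frac{v}{\rho\kappa}\Big)_+d\mu_t.\tag{5}
$$

The same properties make $c$ continuous under weak convergence of laws with uniformly bounded supports.

Equation (4) is a rewriting of the saddle-point equations of Ref. [3]. It is convenient because $\Xi$ is linear in the laws. To maximize over all arrays we need an upper bound that holds without any restriction on the norms of $K_r$ and $K_t$.

**Proposition.** *Let $\mu_r,\mu_t$ be the eigenvalue distributions of $K_r,K_t$. Then*

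$$
\langle C\rangle\le n\,c(\mu_r,\mu_t)+1+2\ln(n+1).\tag{6}
$$

*If $\rho$ is fixed and the norms of $K_r,K_t$ stay bounded as $n\to\infty$, then also $\langle C\rangle\ge n\,c(\mu_r,\mu_t)-O(1/n)$.*

The proof is in Appendix A. Every nonnegative spectrum with sum $n$ belongs to a circulant correlation matrix. Hence

$$
c_{\rm id}=\sup_\mu c(\mu),\qquad c_{\rm free}=\sup_{\mu_r,\mu_t}c(\mu_r,\mu_t).
$$

Call a law *realizable* if it is a limit of eigenvalue distributions of matrices (2) with bounded norms. When finite arrays are moved far apart, their joint correlation matrix tends to the direct sum of the individual ones. Mixtures of realizable laws are therefore realizable. Using many copies of one array, completed by isolated points, we also obtain that $c_{\rm pt}$ exists and equals the supremum of $c(\mu)$ over realizable $\mu$.

### C. Equally spaced lines

Define $p=p(\rho)\in(0,1)$ by $\rho=p/(1-p)^2$. For uncorrelated elements, Eq. (5) gives $v=p/(1-p)$, and the capacity per element is

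$$
c_0(\rho)=-2\ln(1-p)-p,\qquad \rho\,c_0'(\rho)=p.\tag{7}
$$

At $k\ell=\infty$, a line with $\sigma=ka/\pi\le1$ has, by Szegő's theorem [13], the law

$$
\mu_\sigma=\sigma\delta_{1/\sigma}+(1-\sigma)\delta_0 .
$$

Rescaling $v$ gives $c(\mu_\sigma)=\sigma c_0(\rho/\sigma^2)$. The ratio $c_0(\rho)/\sqrt\rho$ increases up to the point where $2\ln(1-p)+3p=0$, and decreases afterwards. This point is $p_{\rm c}\simeq0.58281$, $\rho_{\rm c}\simeq3.349$. The best line therefore gives

$$
c_{\rm eq}(\rho)=\begin{cases}A\sqrt\rho,&\rho\le\rho_{\rm c},\\ c_0(\rho),&\rho\ge\rho_{\rm c},\end{cases}
\qquad A=\frac{2p_{\rm c}}{\sqrt{\rho_{\rm c}}}\simeq0.6370.\tag{8}
$$

This is the maximum capacity of Ref. [3]. Theorem 1 and Appendix B4 confirm that spacings $ka>\pi$ do no better.

## III. Maximum capacity and optimal array geometry

### A. Critical signal to noise ratios

We first ask when correlations can be of any use. Let $\epsilon=1$ for identical arrays and $\epsilon=0$ for independently chosen ones. For $1/2<p<1$ and $\kappa,q\ge0$, set

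$$
g(\kappa,q)=\epsilon\,[\ln(1-p+p\kappa)-p(\kappa-1)]+\ln(1-p+p\kappa q)-p(\kappa+q-2).\tag{9}
$$

By Eq. (3), its maximum over $q$ is

$$
\gamma(\kappa)=\epsilon\ln(1-p+p\kappa)+w\Big(\frac{\kappa}{1-p}\Big)+\ln(1-p)+p-(1+\epsilon)p(\kappa-1).\tag{10}
$$

Taking $p=p(\rho)$ and $v=p/(1-p)$ in Eq. (4) gives

$$
c(\mu_r,\mu_t)\le c_0(\rho)+\int\gamma\,d\mu_t.\tag{11}
$$

For $\epsilon=0$ we have applied Jensen's inequality to the receiver term.

One has $\gamma(1)=\gamma'(1)=0$, and for $\kappa\ge1-p$

$$
\gamma'(\kappa)=(1-\kappa)\,\frac{(1+\epsilon)p^2\kappa^2-(1-p)^2}{\kappa^2(1-p+p\kappa)}.\tag{12}
$$

The numerator of the fraction changes sign only once, at a point below 1. So for $\kappa\ge1-p$ and $\kappa\ne1$, either $\gamma(\kappa)<0$ or $\gamma(\kappa)\le\gamma(1-p)$.

On $[0,1-p]$ the term $w$ vanishes, and

$$
\gamma\le\begin{cases}\ln(1-p)+p+1-\ln2,&\epsilon=1,\\ \ln(1-p)+2p,&\epsilon=0.\end{cases}\tag{13}
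$$

The first bound is attained at $\kappa=1-1/(2p)$ if $p\le1/\sqrt2$, and the second at $\kappa=0$. Both decrease with $p$. Their zeros define two thresholds:

$$
p_{\rm id}\simeq0.5936,\quad\rho_{\rm id}\simeq3.595;\qquad
p_{\rm free}\simeq0.7968,\quad\rho_{\rm free}\simeq19.30.\tag{14}
$$

We have proved the following.

**Lemma 1.** *At and above the relevant threshold, $g\le0$ and $c(\mu_r,\mu_t)\le c_0(\rho)$. Strictly above it, $g$ vanishes only at $(1,1)$.*

### B. Identical arrays of arbitrary elements

Below the threshold the solution is given in parametric form. For $z\ge1$, define $y\in(0,1)$ and $x_0,x_1,b$ by

$$
-\ln(1-y)-y=z-\ln(1+z),\qquad
x_1=\frac{y}{z-y},\quad x_0=\frac{x_1-z}{1+z},\quad b=(1-y)x_1.\tag{15}
$$

The sign of $x_0$ is that of $y-z^2/(1+z)$. It is positive at $z=1$, where $y=p_{\rm id}$, and negative at $z=5/4$. Let $z_0\simeq1.2033$ be the first zero of $x_0$, and let $b_0=b(z_0)\simeq0.4125$. For $1\le z<z_0$ define

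$$
\frac1v=\frac{z+1}{2zx_1}+\frac{z-1}{2zx_0},\qquad
\alpha=\frac{(z+1)v}{2zx_1},\qquad \rho=\frac{v^2}{b}.\tag{16}
$$

As $z$ goes from 1 to $z_0$, $\rho$ passes continuously from $\rho_{\rm id}$ to 0, and $\alpha$ from 1 to 0.

**Theorem 1.** *If $\rho\ge\rho_{\rm id}$, then $c_{\rm id}=c_0$. If $\rho<\rho_{\rm id}$ and $z$ is chosen to satisfy Eq. (16), then*

$$
c_{\rm id}(\rho)=\ln(1+x_0)+\frac{v-x_0}{1+x_0},\tag{17}
$$

*and the only maximizing law is*

$$
\mu=\alpha\,\delta_{x_1/v}+(1-\alpha)\,\delta_{x_0/v}.\tag{18}
$$

*For every $\rho$, $c_{\rm id}(\rho)\le\sqrt{b_0\rho}\simeq0.6423\sqrt\rho$.*

*Proof.* The first statement follows from Lemma 1. For $1\le z\le z_0$ put

$$
\psi(x)=\ln(1+x)+w(x/b),\qquad \Lambda(x)=\ln(1+x_0)+\frac{x-x_0}{1+x_0}.
$$

We show that $\psi\le\Lambda$ on $[0,\infty)$, with equality only at $x_0$ and $x_1$.

Clearly $b<x_1$. The inequality $x_0\le b$ is equivalent to $y^2\le z^2/(1+z)$. It holds because $y\le y(5/4)<0.7$ and $z\ge1$. Thus $\Lambda$ is tangent to $\psi$ at $x_0$. Using $1+x_1=(1+z)(1+x_0)$ and Eq. (15), we find

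$$
\psi'(x_1)=\frac{z-y}{z}+z-y=\frac1{1+x_0},\qquad
\psi(x_1)-\psi(x_0)=z=\frac{x_1-x_0}{1+x_0}.
$$

So $\Lambda$ is also tangent at $x_1$.

For $x<b$ we have $\psi''<0$. For $x>b$, the function $x^2\psi''=2b/x-1-x^2/(1+x)^2$ decreases from positive to negative values. Hence $\psi'-\Lambda'$ strictly decreases, increases and decreases on three consecutive intervals. It vanishes at $x_0$, at $x_1$ and, by Rolle's theorem, in between. These are all its zeros, so $x_0$ and $x_1$ are the only maxima of $\psi-\Lambda$.

With $v$ from Eq. (16), every law now satisfies

$$
c(\mu)\le\Xi_\mu(v)=\int\psi(v\kappa)\,d\mu\le\Lambda(v).
$$

Equality in the last step requires $\mu$ to be supported on $x_0/v$ and $x_1/v$. The only such distribution with mean 1 is (18). For this law both sides of Eq. (5) equal $v/[2(1+x_0)]$. Thus $v$ is its minimizer and $c(\mu)=\Lambda(v)$.

Finally, $\Lambda(x)=x$ at $z=z_0$. Choosing $v=\sqrt{b_0\rho}$ gives $c(\mu)\le v$ for every $\rho$. ∎

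The second level has a simple origin. The transmitter puts no power into weak modes, so it gains from concentrating the whole trace of $K$ in strong ones. The receiver collects signal in every mode. When one matrix serves both ends, it pays to leave the fraction $(z-1)/2z$ of the trace in modes used only for reception. A dense line cannot do this, because its weak eigenvalues are zero.

### C. Identical arrays of point elements

Equation (2) restricts the available spectra, so Theorem 1 by itself gives only an upper bound for point elements. Both its threshold and its weak-signal constant are nevertheless attained.

**Theorem 2.**

*(a) For every $\ell$, $c_{\rm pt}=c_0$ when $\rho\ge\rho_{\rm id}$, and $c_{\rm pt}(\rho)/\sqrt{b_0\rho}\to1$ as $\rho\to0$.*

*(b) For every $\ell$, $c_{\rm pt}=c_{\rm id}$ when $\alpha=1/2$, $1/3$ or $1/4$. Numerically, this occurs at $\rho\simeq0.99$, $0.45$ and $0.255$.*

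*(c) For $k\ell=\infty$ and $0<\rho<\rho_{\rm id}$,*

$$
c_{\rm eq}<c_{\rm pt}\le c_{\rm id}<1.009\,c_{\rm eq}.\tag{19}
$$

*Proof.* The first part of (a) follows from Theorem 1 and the half-wavelength line. The second is proved in Appendix B3, using tight clusters together with isolated points.

For (b), take a pair, an equilateral triangle or a regular tetrahedron, with $1/\alpha$ vertices. Choose the edge so that the correlation (2) equals $1-x_0/v\in(0,1)$. The matrix has the eigenvalue $x_0/v$ with multiplicity $1/\alpha-1$, so its law is exactly (18).

The first inequality in (c) is proved in Appendices B1 and B2, using a line with periodic vacancies and a zigzag line. For the last one, $c_{\rm id}/\sqrt\rho\le\sqrt{b_0}<0.6424$, while in this range $c_{\rm eq}/\sqrt\rho\ge c_0(\rho_{\rm id})/\sqrt{\rho_{\rm id}}>0.6367$. ∎

### D. Independently chosen arrays

When the two arrays may differ, no compromise between emission and reception is needed.

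**Theorem 3.** *If $\rho\ge\rho_{\rm free}$, then $c_{\rm free}=c_0$. If $\rho<\rho_{\rm free}$, let $v>0$ solve $v^2/(1+v)=p_{\rm free}(1-p_{\rm free})\rho$. Then*

$$
c_{\rm free}(\rho)=\ln(1+v)+\frac v{1+v}>c_0(\rho).\tag{20}
$$

*At $k\ell=\infty$ this value is attained by point elements on two equally spaced lines, with $ka=\pi$ for the receivers and $ka=\pi v/[p_{\rm free}(1+v)]$ for the transmitters.*

*Proof.* The first statement follows from Lemma 1. Write $p=p_{\rm free}$. For $\epsilon=0$, Eq. (10) becomes $\gamma(\kappa)=w(\kappa/(1-p))-p\kappa$. By Sec. III A, therefore, $w(s)\le p(1-p)s$, with equality only at $s=0$ and $s=1/(1-p)$. Jensen's inequality then gives

$$
\Xi(v)\le\ln(1+v)+p(1-p)\rho/v=\ln(1+v)+\frac v{1+v}.
$$

Let $\sigma=v/[p(1+v)]$, which is less than 1 because $\rho<\rho_{\rm free}$. Since $\rho/(\sigma v)=1/(1-p)$, equality holds for $\mu_r=\delta_1$, $\mu_t=\mu_\sigma$ and fails for $\mu_t=\delta_1$. For the former pair, Eq. (5) reads $v/(1+v)=\sigma p$ and is satisfied. ∎

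As $\rho\to0$, $c_{\rm free}\simeq0.8047\sqrt\rho$, which exceeds Eq. (8) by 26%. The constant $p_{\rm free}/(1-p_{\rm free})\simeq3.92$ and a similar tangent argument also occur for line-of-sight channels [10].

### E. Exact optimum at finite $n$

Theorems 1–3 determine capacities only up to $o(n)$. Above the thresholds this error can be removed.

**Theorem 4.** *For every $\bar\rho>\rho_{\rm id}$ there is an $n_0$ such that, for all $n\ge n_0$ and $\rho\ge\bar\rho$, $K=I$ is the unique maximizer of $\langle C\rangle$ among identical arrays. For $\bar\rho>\rho_{\rm free}$, the same holds for $K_r=K_t=I$ among all pairs.*

The proof is in Appendix C. By Theorems 2(c) and 3, neither threshold can be lowered: below them, uncorrelated elements lose an amount proportional to $n$.

## IV. Conclusion

Within the Gaussian model of diffuse waves, we have found the largest limiting capacity per element at every signal to noise ratio, both for identical arrays of arbitrary elements and for independently chosen arrays. Correlations are useful exactly below $\rho_{\rm id}\simeq3.595$ and $\rho_{\rm free}\simeq19.30$, respectively. Strictly above these values, half-wavelength lines are exact maximizers once $n$ is large.

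For identical arrays of point elements at $k\ell=\infty$, the lines of Ref. [3] are strictly suboptimal whenever $\rho<\rho_{\rm id}$, but are always within 0.9% of the optimum. Below that threshold we have determined $c_{\rm pt}$ exactly only as $\rho\to0$ and at the values in Theorem 2(b). Whether $c_{\rm pt}=c_{\rm id}$ in between remains open. Our proof also gives no explicit value of $n_0$.

## Appendix A: Average capacity at $n\gg1$

Let $\eta_i$, $\kappa_i$ and $\xi_i$ be the eigenvalues of $K_r$, $K_t$ and $K_t^{1/2}QK_t^{1/2}$. Let $q_i$ be the diagonal entries of $Q$ in the eigenbasis of $K_t$. We write $\kappa q$ for the list $(\kappa_iq_i)$ and $e_j$ for the elementary symmetric polynomials. Hadamard's inequality for principal minors gives $e_j(\xi)\le e_j(\kappa q)$.

By unitary invariance of $W$ and the Cauchy–Binet formula, $D$ has the distribution of

$$
\sum_{|S|=|T|}(\rho/n)^{|S|}\,|\det W_{ST}|^2\prod_{i\in S}\eta_i\prod_{l\in T}\xi_l.\tag{A1}
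$$

As in Ref. [14], Jensen's inequality and $\langle|\det W_{ST}|^2\rangle=|S|!$ give

$$
\langle\ln D\rangle\le\ln Z(\rho),\qquad Z(\rho)=\sum_{j=0}^n j!\,(\rho/n)^j\,e_j(\eta)\,e_j(\kappa q).\tag{A2}
$$

For $j\ge1$ put $u=\rho j/(nv)$ and $y_i=jq_i/n$, so that $\sum_i y_i=j$. Use

$$
e_j(\eta)\le v^{-j}\prod_i(1+v\eta_i),\qquad e_j(\kappa q)\le u^{-j}\prod_i(1+u\kappa_iq_i),\qquad j!\le e\sqrt j\,(j/e)^j .
$$

The $j$th term of $Z$ is then at most

$$
e\sqrt n\,\prod_i(1+v\eta_i)(1+\rho\kappa_iy_i/v)\,e^{-y_i}\le e\sqrt n\;e^{n\Xi(v)}.
$$

The last bound also covers $j=0$. Hence

$$
Z(\rho)\le e\,(n+1)^2\,e^{nc(\mu_r,\mu_t)},\tag{A3}
$$

which proves Eq. (6).

For the lower bound we use Theorem 1 of Ref. [5]. It states that, if $\rho$ is fixed and the $\eta_i,\xi_i$ are uniformly bounded with means bounded away from zero, then

$$
\langle\ln D\rangle=\sum_i\ln(1+v\eta_i)+\sum_i\ln(1+u\xi_i)-\frac{nuv}\rho+O(1/n).\tag{A4}
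$$

Here $(u,v)$ is the unique positive solution of

$$
\frac{uv}\rho=\frac1n\sum_i\frac{v\eta_i}{1+v\eta_i}=\frac1n\sum_i\frac{u\xi_i}{1+u\xi_i}.\tag{A5}
$$

Take $v$ from Eq. (5), put $y_i=(1-v/\rho\kappa_i)_+$, and let $\bar y$ be the mean of the $y_i$. Choose $Q$ diagonal with $q_i=y_i/\bar y$, and set $u=\rho\bar y/v$. Then $u\xi_i/(1+u\xi_i)=y_i$, so Eq. (A5) holds. The main term of Eq. (A4) equals $n\Xi(v)$.

It remains to check that the $q_i$ are bounded. Let $\kappa_{\max}$ bound both spectra. Equation (5) gives $\bar y\ge v/(1+v\kappa_{\max})$, which suffices if $v\ge\rho/4$. Otherwise $y_i\ge1/2$ whenever $\kappa_i\ge1/2$, and such indices form a fraction at least $1/(2\kappa_{\max})$. In both cases $\bar y$ is bounded away from zero.

## Appendix B: Arrays of point elements

Let $\rho<\rho_{\rm id}$ and $\epsilon=1$. Except in subsection 3, we take $k\ell=\infty$. Put

$$
\sigma=\min\big(1,\sqrt{\rho/\rho_{\rm c}}\big),\qquad p=p(\rho/\sigma^2)\in[p_{\rm c},p_{\rm id}),\qquad v_0=\frac{\sigma p}{1-p}.
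$$

Then $c(\mu_\sigma)=c_{\rm eq}$, with minimizer $v_0$. The integrand of $\Xi_\mu(v_0)$ is $\gamma(\sigma\kappa)+c_0(\rho/\sigma^2)+2p(\sigma\kappa-1)$. Since $c_0(\rho_{\rm c})=2p_{\rm c}$, every law satisfies

$$
\Xi_\mu(v_0)=c_{\rm eq}+\int\gamma(\sigma\kappa)\,d\mu.\tag{B1}
$$

To prove $c_{\rm pt}>c_{\rm eq}$ it suffices to find a realizable $\mu$ for which this integral is positive. Indeed, for some $\delta>0$ we then have $\Xi_\mu\ge c_{\rm eq}+\delta$ in a neighborhood of $v_0$, and $\Xi_{\mu_\sigma}\ge c_{\rm eq}+\delta$ outside it. Everywhere, $\Xi_\mu\ge0$ and $\Xi_{\mu_\sigma}\ge c_{\rm eq}$. Hence $c((1-t)\mu_\sigma+t\mu)>c_{\rm eq}$ for small $t>0$.

### 1. $\rho_{\rm c}\le\rho<\rho_{\rm id}$

Here $\sigma=1$. Take a line with $ka=\pi(1-1/M)$, where $M$ is a large integer. Its correlation matrix is $\frac M{M-1}(I-\Pi)$, where $\Pi$ projects on the frequencies $|\theta-\pi|<\pi/M$.

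Regard the line as periodic with $M$ sites per cell. Each Bloch block contains $M$ frequencies spaced by $2\pi/M$, and for almost every block exactly one of them lies in this interval. In such a block, $\Pi$ projects on a single vector whose entries have modulus $M^{-1/2}$.

Now remove the same $V$ sites from every cell. Each block is left with the eigenvalue $V/(M-1)$ once and the eigenvalue $M/(M-1)$ with multiplicity $M-V-1$. By the block Szegő theorem [13], this law $\mu$ is realizable. Since $\gamma(1)=\gamma'(1)=0$,

$$
(M-V)\int\gamma\,d\mu=\gamma\Big(\frac V{M-1}\Big)+O(1/M).
$$

Let $M\to\infty$ with $V/M\to1-1/(2p)$. The right side tends to $\ln(1-p)+p+1-\ln2$, which is positive for $p<p_{\rm id}$.

### 2. $0<\rho<\rho_{\rm c}$

Here $\sigma<1$ and $p=p_{\rm c}$. Thus $\gamma(0)=0$ and $\gamma'(0)=p/(1-p)-2p>0$.

Take the line with $ka=\pi\sigma$ and displace every second point sideways by $d$. The correlation matrix remains Toeplitz. For $r^2=x^2+d^2$,

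$$
\frac{\sin kr}{kr}=\frac12\int_{-1}^1e^{ikxs}J_0\big(kd\sqrt{1-s^2}\big)\,ds .
$$

Comparing even and odd Fourier coefficients, we find that the symbol $f$ of the matrix satisfies

$$
\sigma f(\theta)=\chi(\theta)-\zeta(\theta)+\zeta(\theta+\pi).
$$

Here $\chi$ is the indicator of the band $|\theta|<\pi\sigma$, and

$$
\zeta(\theta)=\tfrac12\chi(\theta)\Big[1-J_0\Big(kd\sqrt{1-(\theta/\pi\sigma)^2}\Big)\Big].
$$

Both functions are extended with period $2\pi$.

Uniformly in $\theta$, $\zeta=d^2\zeta_1+O(d^4)$, with $\zeta_1>0$ inside the band. There $\sigma f=1+O(d^2)$, so $\gamma(\sigma f)=O(d^4)$. Outside the band,

$$
\gamma(\sigma f)=\gamma'(0)\,d^2\zeta_1(\theta+\pi)+O(d^4).
$$

The leading term is nonnegative, and it is positive near $\theta=\pi$. By Szegő's theorem the integral in Eq. (B1) is positive for small $d$.

### 3. $\rho\to0$

Let $\ell$ be arbitrary. Put the fraction $\tau=(z_0+1)/(2z_0)$ of the elements into distant clusters of $L=\lceil z_0/\sqrt{b_0\rho}\rceil$ points, and isolate the others. As the clusters shrink we obtain the realizable law

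$$
\mu=\frac\tau L\,\delta_L+\tau\Big(1-\frac1L\Big)\delta_0+(1-\tau)\,\delta_1 .
$$

For $v=s\sqrt{b_0\rho}$ and $\rho\to0$,

$$
\frac{\Xi_\mu(v)}{\sqrt{b_0\rho}}\to\frac\tau{z_0}\Big[\ln(1+sz_0)+w\Big(\frac{z_0}{b_0s}\Big)\Big]+(1-\tau)s .
$$

At $z=z_0$ we have $x_1=z_0$, $\psi(z_0)=z_0$ and $y=z_0^2/(1+z_0)$. At $s=1$ the limit therefore equals 1, and its derivative is $\tau(1-z_0)/(1+z_0)+1-\tau=0$. The functions and their limit are strictly convex in $\ln s$, so the minima converge to 1. Together with the upper bound of Theorem 1, this completes the proof of Theorem 2(a).

### 4. Equal spacing with $ka>\pi$

The symbol of such a line takes the values $j\pi/ka$ and $(j+1)\pi/ka$, where $j=\lfloor ka/\pi\rfloor$ [3]. Its law $\mu$ is thus supported in $[1/2,2]$. We check that $c(\mu)\le c_{\rm eq}$.

If $\sqrt\rho\ge1.12$, then $\sigma\kappa\ge0.306$ on the support. For $0\le p\le p_{\rm id}$, expression (10) at $\kappa=0.306$ is concave in $p$. It vanishes at $p=0$ and is about $-8\times10^{-4}$ at $p_{\rm c}$, so it is negative on $[p_{\rm c},p_{\rm id}]$. Moreover, $\gamma$ decreases on $[0.306,1-p]$. By Eq. (12), $\gamma\le0$ on $[0.306,\infty)$, and Eq. (B1) gives the claim.

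If $\sqrt\rho\le1.12$, take $v=0.56\sqrt\rho$, so that $\rho/v\le2$. One has $w(s)\le0.22\,(s-1)_+$, as is seen by evaluating the difference at its local maximum $s\simeq3.06$. The mean of a convex function under $\mu$ is at most its mean under $\frac23\delta_{1/2}+\frac13\delta_2$. Hence

$$
c(\mu)\le\ln(1+v)+\tfrac{0.22}3\,(2\rho/v-1)_+ .
$$

If the last term vanishes, use $\ln(1+v)\le v$. Otherwise use $\ln(1+v)\le\frac23v+0.0722$. In both cases $c(\mu)\le0.636\sqrt\rho<c_{\rm eq}$.

## Appendix C: Exact optimum at finite $n$

### 1. An inequality for symmetric means

Write $E_j=e_j/\binom nj$.

**Lemma 2.** *Fix $p'<1$ strictly above the threshold (14) that corresponds to $\epsilon$, and let $m=\lceil p'n\rceil$. For all large $n$, and all nonnegative lists with $\sum\kappa_i=\sum q_i=n$,*

$$
E_m(\kappa)^\epsilon\,E_m(\kappa q)\le1 .
$$

*Equality holds only if all $\kappa_i$ and $q_i$ equal 1.*

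*Proof.* Put $p=m/n$. We drop the constraints and maximize

$$
\mathcal L=\epsilon\ln E_m(\kappa)+\ln E_m(\kappa q)-(1+\epsilon)p\sum_i(\kappa_i-1)-p\sum_i(q_i-1)
$$

over $[0,\infty)^{2n}$. A maximizer exists because $\mathcal L\to-\infty$ at infinity, and it has $\mathcal L\ge0$. It suffices to show that all its coordinates equal 1.

For any nonnegative list $x$ we have $p^m(1-p)^{n-m}e_m(x)\le\prod_i(1-p+px_i)$. Also $\binom nm p^m(1-p)^{n-m}\ge1/(n+1)$. Hence, at a maximizer,

$$
0\le\mathcal L\le\sum_i g(\kappa_i,q_i)+2\ln(n+1).
$$

By Lemma 1, and since $g\to-\infty$ at infinity, $g$ is bounded above by a negative constant outside any fixed neighborhood of $(1,1)$. This holds uniformly for $p$ near $p'$. So all but $O(\ln n)$ pairs lie in that neighborhood.

Let $x$ be $\kappa$ or $\kappa q$ with one or two entries deleted. We claim that

$$
e_{j-1}(x)/e_j(x)\to p'/(1-p')\qquad(j=m-1,\ m),\tag{C1}
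$$

uniformly in the deleted entries. For fixed $s>0$, the numbers $s^je_j(x)/\prod_i(1+sx_i)$ form the distribution of a sum of independent Bernoulli variables with mean $ns/(1+s)+o(n)$. This distribution is unimodal by Newton's inequalities [15]. A mode has probability at least $1/(n+1)$, so by Hoeffding's inequality it lies within $o(n)$ of the mean. Thus, for large $n$, $se_j\ge e_{j-1}$ if $s/(1+s)>p'$, and $se_j\le e_{j-1}$ if $s/(1+s)<p'$. This proves (C1).

Now let $x$ be the full list $\kappa$ or $\kappa q$. Let $R_i(x)$ be the ratio $e_{m-1}/e_m$ with entry $i$ deleted, and let $f_j$ be $e_j$ with entries $i$ and $l$ deleted. Then

$$
R_i(x)-R_l(x)=\frac{(x_l-x_i)(f_{m-2}f_m-f_{m-1}^2)}{(f_m+x_if_{m-1})(f_m+x_lf_{m-1})}.
$$

By (C1), uniformly in $i$ and $l$,

$$
|R_i(x)-R_l(x)|\le o(1)\,|x_i-x_l|.\tag{C2}
$$

With the other coordinates fixed, the pair $(\kappa_i,q_i)$ globally maximizes

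$$
(X,Y)\mapsto\epsilon\ln[1+R_i(\kappa)X]+\ln[1+R_i(\kappa q)XY]-(1+\epsilon)pX-pY .
$$

At the limiting values of the parameters, this function is $g$ plus a constant. Its unique maximum is at $(1,1)$. The Hessian there has diagonal entries $-(1+\epsilon)p'^2$ and $-p'^2$, and off-diagonal entry $p'(1-p')$. It is negative definite because $p'>1/2$.

By compactness and the implicit function theorem, for nearby parameters the maximizer is unique, close to $(1,1)$, and Lipschitz in the parameters. By (C2), the distance between any two pairs is then at most $o(1)$ times itself. For large $n$ all pairs therefore equal one point $(X,Y)$, and

$$
\mathcal L=m\,[(1+\epsilon)(\ln X-X+1)+\ln Y-Y+1].
$$

This is nonnegative only at $X=Y=1$. ∎

### 2. Proof of Theorem 4

Choose $p'<p''<p(\bar\rho)$, both strictly above the relevant threshold. Put $m=\lceil p'n\rceil$, $\rho''=p''/(1-p'')^2$ and

$$
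B=\ln(\rho/\rho'')\ge\ln(\bar\rho/\rho'')>0 .
$$

Uncorrelated arrays with $Q=I$ achieve $F(\rho)=\langle\ln\det(I+\rho WW^+/n)\rangle$. This function is convex in $\ln\rho$, and at fixed $\rho$ it equals $nc_0(\rho)+O(1/n)$ by Eq. (A4). Its slope at $\rho''$, divided by $n$, therefore tends to $p''$. With $\delta=(p''-p')/2$, we have for all large $n$

$$
\frac{dF}{d\ln\rho}\ge m+\delta n\qquad\text{on }[\rho'',\infty).\tag{C3}
$$

Take any admissible $(K_r,K_t)\ne(I,I)$ and any $Q$. In the notation of Appendix A, set $h_j=E_j(\eta)E_j(\kappa q)$. Lemma 2 gives $h_m<1$. For $\epsilon=0$ we also use Maclaurin's inequality $E_m(\eta)\le1$, which is strict unless $K_r=I$ [15].

The sequence $h_j$ is log-concave, starts at $h_0=1$, and stays zero once it vanishes. Let $\beta=\ln(h_{m-1}/h_m)$, with $\beta=\infty$ if $h_m=0$. Then $\beta>0$, and for finite $\beta$

$$
h_j\le h_m\,e^{-\beta(j-m)}\qquad(0\le j\le n).\tag{C4}
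$$

Suppose first that $\beta\le B$. Permuting the $\eta_i$ or the $\xi_i$ does not change the distribution of (A1). Average over both permutations inside the logarithm, at fixed $W$. Jensen's inequality and (C4) give

$$
\langle\ln D\rangle\le\Big\langle\ln\sum_j h_j\,(\rho/n)^j e_j(WW^+)\Big\rangle
\le\ln h_m+\beta m+F(\rho e^{-\beta}).
$$

By (C3), this is at most $\ln h_m+F(\rho)<F(\rho)$.

Suppose next that $\beta>B$. Then $\rho^jh_j\le e^{Bm}(\rho'')^j$ for $j\ge m$, and $\rho^jh_j\le e^{Bm}(\rho'')^jh_j$ for $j<m$. So $Z(\rho)$ is at most $e^{Bm}$ times the sum of two values of $Z(\rho'')$: that of the uncorrelated arrays with $Q=I$, and that of the given ones. Equations (A2) and (A3), with Lemma 1 at $\rho''$, yield

$$
\langle\ln D\rangle\le nc_0(\rho'')+Bm+\ln[2e(n+1)^2].
$$

On the other hand, (C3) gives

$$
F(\rho)\ge nc_0(\rho'')+Bm+B\delta n-O(1/n).
$$

Hence again $\langle\ln D\rangle<F(\rho)$ for all $n\ge n_0$, where $n_0$ depends only on $\bar\rho$. ∎
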